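\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks,allcolors=black}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cobs}[1]{O^c_{#1}}
\newcommand{\dks}[1]{d_{KS,#1}}
\newcommand{\dob}[1]{d_{O,#1}}

\begin{document}

\title{Two-Sided Stability of the Observable Covariance \\ for Data on Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The observable covariance of a metric measure space records the covariances of all pairs of centered 1-Lipschitz functions. Karacam, Mio and Okutan compare two such operators through a functional Gromov-Hausdorff distance built on $L_p$ norms, and bound it by a multiple of Sturm's transportation distance. This paper makes their estimate two-sided. We replace Sturm's distance by the smaller $L_p$ version of Gromov's observable distance and prove a quantitative reverse inequality for every $p\in(1,\infty)$ other than $2$. For these exponents, the observable covariance determines a compact metric measure space up to isomorphism and, under a diameter bound, induces exactly the concentration topology. Under a polynomial bound on covering numbers, the covariance distance is H\"older equivalent to Sturm's distance. All three conclusions fail for $p=2$, even for smooth densities on intervals.
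\end{abstract}

\section{Introduction}

Statistical summaries make it possible to compare datasets that share no coordinate system, such as networks with different node sets or samples described by different dissimilarities. A common model for such data is a {\em metric measure space} ($mm$-space) $(X,d,\mu)$, a compact metric space carrying a Borel probability measure. A summary is stable if nearby spaces have nearby summaries. Drawing conclusions about the data from the summary calls for the opposite implication, known as {\em inverse stability}. This paper establishes inverse stability for the observable covariance.

The {\em observable covariance} was introduced by Karacam, Mio and Okutan \cite{kmo} as the basis for an analogue of principal component analysis. It assigns the number $\int fg\,d\mu$ to each pair of mean-zero 1-Lipschitz functions on $X$. Once its domain is metrized with the $L_p$ norm, two covariance operators can be compared through a functional Gromov-Hausdorff distance, which we denote $\Delta_p(\mu,\mu')$. Their stability theorem for heterogeneous data \cite[Theorem 6.6]{kmo} states that
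\begin{equation} \label{E:kmo}
\Delta_p(\mu,\mu') \leq \max\{2,\,2(D_X+D_{X'})\}\,\dks{p}(\mu,\mu'),
\end{equation}
where $D_X$ is the diameter of $X$ and $\dks{p}$ is Sturm's $L_p$ transportation distance \cite{sturm}. This inequality does not say what can be inferred when $\Delta_p$ is small, or even zero.

We first sharpen \eqref{E:kmo} by replacing $\dks{p}$ with an $L_p$ form $\dob{p}\leq\dks{p}$ of Gromov's observable distance, and the constant with one no larger than $\max\{2,D_X+D_{X'}\}$. Our main result, Theorem \ref{T:main}, goes in the other direction. If $1<p<\infty$ and $p\neq2$, there are $C,\alpha>0$, depending only on $p$, such that
\begin{equation} \label{E:intro}
\dob{1}(\mu,\mu') \leq 4r + C\,N_X(r)\,\Delta_p(\mu,\mu')^{\alpha}
\end{equation}
for all spaces of diameter at most $1$ and all $r>0$. Here $N_X(r)$ is the number of $r$-balls needed to cover $X$, and no covering bound on $X'$ is required. Thus, the observable covariance is a complete invariant, and under a diameter bound its convergence is equivalent to concentration in the sense of Gromov. The exponent $p=2$ must be excluded: there is a continuum of non-isomorphic intervals at mutual $\Delta_2$-distance zero.

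The difficulty in \eqref{E:intro} is that $\Delta_p$ is defined through arbitrary correspondences between {\em pairs} of functions. These need not respect the two factors, the linear structure or the pointwise order, and they make no reference to points of $X$ or $X'$. We recover these structures one at a time, with errors that are independent of dimension until the last step.

The forward estimate is an $L_p$ analogue of Gromov's observation that the space of 1-Lipschitz functions modulo constants depends continuously on the $mm$-space in the observable distance \cite{gromov}, \cite[Lemma 7.7]{shioya}. Compactness properties of these function spaces describe the completion of the observable distance \cite{shioya,gsv}. We are not aware of an earlier result that recovers an $mm$-space from its observable covariance. Inverse problems for other summaries have been studied by M\'emoli and Needham \cite{mn}, for distance distributions, and by dos Santos, Mauri, Mio and Needham \cite{ow}, for projections of measures on a fixed space. Lochmann \cite{lochmann} reconstructs rough isometries from maps between spaces of 1-Lipschitz functions that almost preserve the sup norm and the lattice operations. The last step of our proof is a measure-theoretic counterpart of that result. The earlier steps draw on the theory of approximate isometries initiated by Hyers and Ulam \cite{hu} and on the disjointness criterion behind the Banach-Lamperti theorem \cite{lamperti}.

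\paragraph{Organization.} Section \ref{S:prelim} defines and compares the distances used in the paper. Section \ref{S:forward} proves the sharpened stability theorem and Section \ref{S:inverse} its converse. Section \ref{S:cons} derives consequences and treats $p=2$, and Section \ref{S:summary} discusses what remains open. The longest argument is given in Appendix \ref{A:order}.

%---------------------------

\section{Observables and Distances between $mm$-Spaces} \label{S:prelim}

All $mm$-spaces are compact and their measures have full support. The support condition is harmless: 1-Lipschitz functions extend from subsets \cite{mcshane}, so passing to supports changes none of the distances below. Two $mm$-spaces are {\em isomorphic} if there is a measure-preserving isometry between them. We write $N_X(r)$ for the least number of closed balls of radius $r$ that cover $X$.

Let $O(X)$ be the set of {\em observables}, that is, 1-Lipschitz functions $X\to\real$. Put $M_\mu f=\int f\,d\mu$ and $\cobs{\mu}=\{f\in O(X)\colon M_\mu f=0\}$. The set $\cobs{\mu}$ is convex, symmetric and compact in the sup norm, and its elements satisfy $\|f\|_\infty\leq D_X$. For $1\leq p<\infty$, metrize $Q_\mu=\cobs{\mu}\times\cobs{\mu}$ with the norm $\|(f,g)\|_p=\max\{\|f\|_p,\|g\|_p\}$. The {\em observable covariance} is
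\[
\Sigma_\mu\colon Q_\mu\to\real, \qquad \Sigma_\mu(f,g)=\langle f,g\rangle=\int_X fg\,d\mu .
\]
Given a second space $(X',d',\mu')$, we abbreviate $M=M_\mu$ and $M'=M_{\mu'}$, and denote the set of couplings of $\mu$ and $\mu'$ by $\Gamma(\mu,\mu')$. We also write $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$.

\begin{definition}[\cite{kmo}]
A {\em correspondence} is a relation $R\subseteq Q_\mu\times Q_{\mu'}$ that projects onto both factors. Its distortions are
\[
dis(R)=\sup_{(z_1,z_1'),(z_2,z_2')\in R}\big|\|z_1-z_2\|_p-\|z_1'-z_2'\|_p\big|, \qquad
fdis(R)=\sup_{(z,z')\in R}|\Sigma_\mu(z)-\Sigma_{\mu'}(z')|.
\]
The {\em covariance distance} is $\Delta_p(\mu,\mu')=\inf_R\max\{\frac12 dis(R),fdis(R)\}$. It is written $d_{GH}(\Sigma_{p,\mu},\Sigma_{p,\mu'})$ in \cite{kmo}.
\end{definition}

\begin{definition}[\cite{sturm}]
The {\em Kantorovich-Sturm distance} $\dks{p}(\mu,\mu')$ is the infimum of $\|\delta\|_{L_p(h)}$ over all $h\in\Gamma(\mu,\mu')$ and all metrics $\delta$ on $X\sqcup X'$ that extend $d$ and $d'$.
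\end{definition}

This distance vanishes only for isomorphic spaces \cite{sturm}.

\begin{definition}
A coupling $h\in\Gamma(\mu,\mu')$ places both $O(X)$ and $O(X')$ in $L_p(h)$, by composition with the projections of $X\times X'$. The {\em observable $p$-distance} $\dob{p}(\mu,\mu')$ is the infimum over $h$ of the Hausdorff distance between these two subsets of $L_p(h)$.
\end{definition}

Replacing the $L_p$ metric with the Ky Fan metric $\inf\{t\colon h(|f-f'|>t)\leq t\}$ gives Gromov's observable distance $d_{conc}$, in the form established by Nakajima \cite[Theorem 5.2]{nakajima}. Its topology is called the {\em concentration topology}.

\begin{lemma} \label{L:compare}
Let $p\geq1$ and $r>0$.
\begin{enumerate}[\rm (i)]
\item $\dob{p}(\mu,\mu')\leq\dks{p}(\mu,\mu')$.
\item $\dks{1}(\mu,\mu')\leq r+(N_X(r)+N_{X'}(r))\,\dob{1}(\mu,\mu')$.
\item For spaces of uniformly bounded diameter, $\dob{p}\to0$ if and only if $d_{conc}\to0$.
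\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use the extension argument of \cite[Lemma 6.5]{kmo}. Given $\delta$ and $f\in O(X)$, the observable $f'(x')=\min_x\,(f(x)+\delta(x,x'))$ satisfies $|f(x)-f'(x')|\leq\delta(x,x')$. The same holds with the spaces exchanged.

(ii) Let $h$ realize a Hausdorff distance less than $t$. In each space, take the distance functions to the centers of a minimal cover by $r$-balls, and match each with an observable on the other space within $t$ in $L_1(h)$. This gives 1-Lipschitz maps $F$ and $F'$ from $X$ and $X'$ to $(\real^m,\|\cdot\|_\infty)$, where $m=N_X(r)+N_{X'}(r)$, that decrease distances by at most $2r$. Hence $\delta(x,x')=r+\|F(x)-F'(x')\|_\infty$ defines a metric extending $d$ and $d'$, and $\int\delta\,dh\leq r+mt$.

(iii) Markov's inequality gives $d_{conc}^2\leq\dob{1}\leq\dob{p}$. Conversely, if two observables are at Ky Fan distance less than $t<1$, then $|f-f'|\leq1+D_X+D_{X'}$ everywhere. Thus, $\|f-f'\|_p\leq t+(1+D_X+D_{X'})t^{1/p}$.
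\end{proof}

%---------------------------

\section{Stability in the Observable Distance} \label{S:forward}

Let $p^*$ be the exponent conjugate to $p$, and set $\beta_\mu=\max\{\|f\|_{p^*}\colon f\in\cobs{\mu}\}\leq D_X$. For $p=2$, this is the standard deviation of the first principal observable of \cite{kmo}.

\begin{theorem} \label{T:forward}
For any two $mm$-spaces and any $p\geq1$,
\[
\Delta_p(\mu,\mu')\leq\max\big\{2^{|1-2/p|},\,\beta_\mu+\beta_{\mu'}\big\}\,\dob{p}(\mu,\mu').
\]
\end{theorem}

\begin{proof}
Let $h$ realize a Hausdorff distance less than $t$. Relate $f\in\cobs{\mu}$ to $f'\in\cobs{\mu'}$ if $\|f-f'-c\|_{L_p(h)}\leq t$ for some constant $c$. Applying this relation in both factors gives a correspondence $R$. Subtracting the mean is an operator of norm at most $1$ on $L_2(h)$, and at most $2$ on $L_1(h)$ and $L_\infty(h)$. By the Riesz-Thorin theorem, related functions satisfy $\|f-f'\|_p\leq2^{|1-2/p|}t$, so $\frac12dis(R)\leq2^{|1-2/p|}t$. Moreover,
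\[
\Sigma_\mu(f,g)-\Sigma_{\mu'}(f',g')=\frac12\int(f-f')(g+g')\,dh+\frac12\int(g-g')(f+f')\,dh .
\]
As $f+f'$ and $g+g'$ are centered, we may subtract constants from $f-f'$ and $g-g'$. H\"older's inequality then gives $fdis(R)\leq(\beta_\mu+\beta_{\mu'})t$.
\end{proof}

\noindent{\em Remark.} By Lemma \ref{L:compare}(i), the theorem implies \eqref{E:kmo}. It is strictly stronger. The $\dob{p}$-distance from the unit sphere $S^n$ to a point tends to $0$ by concentration of measure, whereas the $\dks{p}$-distance is at least half the mean geodesic distance, namely $\pi/4$. For $p=2$, equality holds whenever $X'$ is $X$ with its metric multiplied by $\lambda>1$. Indeed, the diagonal coupling gives $\dob{2}\leq(\lambda-1)\beta_\mu$. Comparing the diameters of the domains and the maxima of the covariances gives $\Delta_2\geq\max\{(\lambda-1)\beta_\mu,(\lambda^2-1)\beta_\mu^2\}$.

%---------------------------

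\section{Inverse Stability} \label{S:inverse}

\begin{theorem} \label{T:main}
Let $1<p<\infty$ and $p\neq2$. There are constants $C,\alpha>0$, depending only on $p$, such that any $mm$-spaces $(X,d,\mu)$ and $(X',d',\mu')$ of diameter at most $1$ satisfy
\[
\dob{1}(\mu,\mu')\leq4r+C\,N_X(r)\,\Delta_p(\mu,\mu')^\alpha \qquad\text{for all } r>0.
\]
\end{theorem}

Matching each observable with its mean shows that $\dob{1}\leq1$. We may therefore assume that $\Delta_p<1$, and we fix $\epsilon$ with $\Delta_p(\mu,\mu')<\epsilon\leq1$ for the rest of the section.

For real numbers, we write $a\lesssim b$ if $a\leq b+C\epsilon^\alpha$, and $a\approx b$ if $|a-b|\lesssim0$. The constants $C,\alpha>0$ may change from one occurrence to the next, but they depend only on $p$. For functions or pairs of functions, $u\approx v$ means $\|u-v\|_p\lesssim0$. Whenever we use this notation, $\|u-v\|_\infty$ is bounded by an absolute constant, so any other finite exponent gives the same relation.

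Clarkson's inequalities \cite{clarkson} imply that $\|\frac{u+v}2\|_p^s+\|\frac{u-v}2\|_p^s\leq\max\{\|u\|_p,\|v\|_p\}^s$ for $s=\max\{p,p^*\}$. Thus, for functions bounded by an absolute constant,
\begin{equation} \label{E:uc}
\max\{\|u\|_p,\|v\|_p\}\lesssim\Big\|\frac{u+v}2\Big\|_p \quad\Longrightarrow\quad u\approx v .
\end{equation}

\subsection{Linearizing a Correspondence}

Choose a correspondence $R$ with $dis(R)\leq2\epsilon$ and $fdis(R)\leq\epsilon$, and a map $\Phi\colon Q_\mu\to Q_{\mu'}$ whose graph lies in $R$. Then
\begin{equation} \label{E:phi}
\|\Phi z_1-\Phi z_2\|_p\approx\|z_1-z_2\|_p \qquad\text{and}\qquad \Sigma_{\mu'}(\Phi z)\approx\Sigma_\mu(z).
\end{equation}
Also, $\Phi$ is {\em almost onto}: for each $z'$ in the target, there is $z$ with $\Phi z\approx z'$. Call a pair of functions {\em balanced} if its two components have the same $L_p$ norm.

\begin{lemma} \label{L:balanced}
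If $z_1,z_2\in Q_\mu$ and $z_1-z_2$ is balanced, then $\Phi(\frac{z_1+z_2}2)\approx\frac12(\Phi z_1+\Phi z_2)$, and both components of $\Phi z_1-\Phi z_2$ have norm $\approx\|z_1-z_2\|_p$.
\end{lemma}

\begin{proof}
Let $z'\in Q_{\mu'}$ be any metric midpoint of $\Phi z_1$ and $\Phi z_2$, and choose $z$ with $\Phi z\approx z'$. Then $\|z-z_i\|_p\approx\frac12\|z_1-z_2\|_p$ for $i=1,2$. Since $z_1-z_2$ is balanced, \eqref{E:uc} applies to $z-z_1$ and $z_2-z$ in each component and gives $z\approx\frac{z_1+z_2}2$. Therefore, every metric midpoint satisfies $z'\approx\Phi(\frac{z_1+z_2}2)$. This proves the first claim.

Write $\Phi z_i=(f_i,g_i)$, $a=\|f_1-f_2\|_p$ and $b=\|g_1-g_2\|_p$. By symmetry, assume that $a\geq b$, and put $t=(a-b)/4\in[0,\frac12]$. The two points
\[
\Big(\frac{f_1+f_2}2,\ (1-t)\frac{g_1+g_2}2\pm t\,\frac{f_1-f_2}2\Big)
\]
lie in $Q_{\mu'}$. Their second components are within $b/2+2t=a/2$ of $g_1$ and $g_2$, so both points are metric midpoints. Their distance is $ta\geq(a-b)^2/4$, and hence $b\approx a\approx\|z_1-z_2\|_p$.
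\end{proof}

\begin{proposition} \label{P:linear}
There is an almost onto map $U\colon\cobs{\mu}\to\cobs{\mu'}$ such that, for all $f,g\in\cobs{\mu}$ and $|a|+|b|\leq1$,
\[
U(af+bg)\approx aUf+bUg,\qquad \|Uf\|_p\approx\|f\|_p,\qquad \langle Uf,Ug\rangle\approx\langle f,g\rangle .
\]
\end{proposition}

\begin{proof}
{\em Step 1: $\Phi$ is almost linear.} Write $z=(f,g)\in Q_\mu$ as $u+v$, where
\[
u=\tfrac12(f+g,f+g) \qquad\text{and}\qquad v=\tfrac12(f-g,g-f).
\]
Both are balanced, and $tv$ and $u+tv$ lie in $Q_\mu$ for $0\leq t\leq1$. Let $E_t=\Phi(u+tv)-\Phi(tv)$. By Lemma \ref{L:balanced}, both components of every $E_t$ have norm $\approx\|u\|_p$, and $E_{1/2}\approx\frac12(E_0+E_1)$. By \eqref{E:uc}, $E_0\approx E_1$; that is,
\[
\Phi z\approx\Phi u+\Phi v-\Phi0 .
\]
The maps $z\mapsto u$ and $z\mapsto v$ are linear with balanced values. Applying Lemma \ref{L:balanced} to each of them, we obtain $\Phi(\frac{z_1+z_2}2)\approx\frac12(\Phi z_1+\Phi z_2)$ for {\em all} $z_1,z_2\in Q_\mu$.

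Let $\psi(t)=\Phi(tz_1+(1-t)z_2)-t\Phi z_1-(1-t)\Phi z_2$ for $0\leq t\leq1$. Then $\psi(t)\approx\frac12\psi(2t)$ for $t\leq\frac12$, and $\psi(t)\approx\frac12\psi(2t-1)$ for $t\geq\frac12$. Hence $\sup\|\psi\|_p\lesssim\frac12\sup\|\psi\|_p$, and $\psi\approx0$.

Next, take a linear functional $\ell$ of norm $1$ with $\ell(\Phi0)=\|\Phi0\|_p$, and let $m$ be its maximum on the symmetric set $Q_{\mu'}$. Choose $z$ with $\ell(\Phi z)\approx-m$. Then $2\|\Phi0\|_p\approx\ell(\Phi z)+\ell(\Phi(-z))\lesssim0$. It follows that
\begin{equation} \label{E:lin}
\Phi(az_1+bz_2)\approx a\Phi z_1+b\Phi z_2 \quad (|a|+|b|\leq1), \qquad \|\Phi z\|_p\approx\|z\|_p .
\end{equation}

{\em Step 2: $\Phi$ almost preserves the factors.} Write $\Phi(f,0)=(U_1f,U_2f)$ and $\Phi(0,f)=(V_1f,V_2f)$. By \eqref{E:lin}, $\Phi(f,g)\approx\Phi(f,0)+\Phi(0,g)$ and $\|U_if\pm V_if\|_p\lesssim\|f\|_p$. By \eqref{E:uc}, if one of $U_if$ and $V_if$ has norm $\approx\|f\|_p$, then the other is $\approx0$. Since $\max_i\|V_if\|_p\approx\|f\|_p$, we get
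\[
\min\{\|U_1f\|_p,\|U_2f\|_p\}\leq\eta \qquad\text{for all } f,
\]
where $\eta=C\epsilon^\alpha$ is chosen so that it also bounds the errors in \eqref{E:lin}. If $\|U_1f\|_p>5\eta$ and $\|U_2g\|_p>5\eta$ for some $f$ and $g$, then $\|U_i(\frac{f+g}2)\|_p>\eta$ for both $i$, which is impossible. After exchanging the factors of $Q_{\mu'}$ if necessary, which preserves \eqref{E:phi}, we thus have $U_2f\approx0$ for all $f$. Then $\|U_1f\|_p\approx\|f\|_p$ and $V_1f\approx0$. With $U=U_1$ and $V=V_2$, this gives $\Phi(f,g)\approx(Uf,Vg)$. Consequently, $U$ and $V$ are almost onto and
\begin{equation} \label{E:uv}
\langle Uf,Vg\rangle\approx\langle f,g\rangle .
\end{equation}

{\em Step 3: $U$ and $V$ almost agree.} Let $A(f)=\|Uf\|_2^2-\|f\|_2^2$, $B(f)=\|Vf\|_2^2-\|f\|_2^2$ and $s=\sup A$. By \eqref{E:uv},
\begin{equation} \label{E:ab}
\|Ug-Vg\|_2^2\approx A(g)+B(g),
\end{equation}
so $-B(g)\lesssim s$ for every $g$. Choose $f$ with $A(f)\approx s$, and then $g$ with $Vg\approx Uf$. By \eqref{E:uv}, $\langle f,g\rangle\approx\|Uf\|_2^2\approx\|Vg\|_2^2$, whence
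\[
\|f-g\|_2^2\approx-A(f)-B(g)\lesssim0 .
\]
Therefore, $s\approx\langle f,g\rangle-\|f\|_2^2\approx0$. Exchanging $U$ and $V$ gives $\sup B\approx0$. Now \eqref{E:ab} shows that $Ug\approx Vg$ for all $g$, and the proposition follows from \eqref{E:lin} and \eqref{E:uv}.
\end{proof}

\subsection{Recovering the Lattice of Observables}

The map $-U$ has the same properties as $U$. The next lemma shows that one of the two is compatible with the order of the real line. It is the only place where we use $p\neq2$.

\begin{lemma} \label{L:order}
There is a sign $\sigma\in\{1,-1\}$ such that $M(f-c)_+\lesssim M'(\sigma Uf-c)_+$ for all $f\in\cobs{\mu}$ and $c\in[-1,1]$.
\end{lemma}

\begin{proof}
The argument occupies Appendix \ref{A:order}.
\end{proof}

\begin{proposition} \label{P:lattice}
There is a map $\Psi\colon O(X)\to O(X')$ with the following properties, where $\eta=C\epsilon^\alpha$ and $C,\alpha>0$ depend only on $p$:
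\begin{enumerate}[\rm (i)]
\item $\Psi0=0$, $M'\Psi f=Mf$, and $\Psi(f+c)=\Psi f+c$ for $c\in\real$;
\item $|M'(\Psi f-\Psi g)_+-M(f-g)_+|\leq\eta$;
\item $\|\Psi(f\wedge g)-\Psi f\wedge\Psi g\|_1\leq\eta$;
\item every element of $O(X')$ is within $\eta$ of the image of $\Psi$ in $L_1(\mu')$.
\end{enumerate}
\end{proposition}

\begin{proof}
Replace $U$ with $\sigma U$. Since $U0\approx0$, we may also redefine $U0=0$. For $f\in\cobs{\mu}$, the function $\psi(c)=M'(Uf-c)_+-M(f-c)_+$ is 1-Lipschitz and vanishes for $|c|\geq1$. Moreover, $-\psi\lesssim0$ by Lemma \ref{L:order}, and
\[
\int_{-1}^1\psi(c)\,dc=\tfrac12\big(\|Uf\|_2^2-\|f\|_2^2\big)\approx0 .
\]
Hence $(\max\psi)^2\leq\int\psi_+\approx0$, so $\psi(c)\approx0$ for every $c\in\real$.

Define $\Psi f=U(f-Mf)+Mf$. Properties (i) and (iv) are immediate. If $k=\frac12(f-g)$, then $\frac12(\Psi f-\Psi g)\approx U(k-Mk)+Mk$. The previous paragraph, applied to $k-Mk$ and $c=-Mk$, gives (ii).

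For (iii), let $u=\Psi(f\wedge g)-\Psi f\wedge\Psi g$. By (i) and (ii),
\begin{align*}
M'u_+&\leq M'(\Psi(f\wedge g)-\Psi f)_++M'(\Psi(f\wedge g)-\Psi g)_+\approx0,\\
M'u&=M'(\Psi f-\Psi g)_+-M(f-g)_+\approx0 .
\end{align*}
Thus, $\|u\|_1=2M'u_+-M'u\approx0$.
\end{proof}

\subsection{Constructing a Coupling}

\begin{proof}[\bf Proof of Theorem \ref{T:main}]
Let $\Psi$ and $\eta$ be as in Proposition \ref{P:lattice}, and put $N=N_X(r)$. Choose points $x_1,\dots,x_N$ and a Borel map $\iota\colon X\to\{1,\dots,N\}$ with $d(x,x_{\iota(x)})\leq r$. Set $f_i=d(\cdot,x_i)$ and $f_i'=(\Psi f_i)_+$. As $f_i\geq0$, properties (i) and (ii) give $\|f_i'-\Psi f_i\|_1\leq\eta$. For $a\in\real^N$, define
\[
F_a=\min_i\,(a_i+f_i) \qquad\text{and}\qquad F_a'=\min_i\,(a_i+f_i').
\]
Using (i) and applying (iii) $N-1$ times, we obtain
\begin{equation} \label{E:min}
\|\Psi F_a-F_a'\|_1\leq2N\eta .
\end{equation}
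Apply Kantorovich duality \cite[Theorem 5.10]{villani} to the measures $\iota_\sharp\mu$ and $\mu'$ with the cost $(i,x')\mapsto f_i'(x')$. The least cost of a coupling equals
\[
\sup_a\Big(M'F_a'-\int a_{\iota(x)}\,d\mu(x)\Big)\leq\sup_a\int\big(F_a(x)-a_{\iota(x)}\big)\,d\mu(x)+2N\eta\leq r+2N\eta .
\]
Lifting an optimal coupling along $\iota$ gives $h\in\Gamma(\mu,\mu')$ with
\begin{equation} \label{E:cost}
\int f'_{\iota(x)}(x')\,dh(x,x')\leq r+2N\eta .
\end{equation}

Now let $f\in O(X)$ be arbitrary and take $a_i=f(x_i)$. Then $f\leq F_a$, so $M'(\Psi f-\Psi F_a)_+\leq\eta$ by (ii). In addition,
\[
\big(F_a'(x')-f(x)\big)_+\leq r+f'_{\iota(x)}(x').
\]
Together with \eqref{E:min} and \eqref{E:cost}, these bounds give $\int(\Psi f(x')-f(x))_+\,dh\leq2r+5N\eta$. Since $f$ and $\Psi f$ have the same mean, $\|\Psi f-f\|_{L_1(h)}\leq4r+10N\eta$. By (iv), $\dob{1}(\mu,\mu')\leq4r+11N\eta$. Letting $\epsilon$ decrease to $\Delta_p(\mu,\mu')$ proves the theorem.
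\end{proof}

%---------------------------

\section{Identifiability and Convergence} \label{S:cons}

\subsection{Exponents Other than Two}

\begin{corollary} \label{C:main}
Let $1<p<\infty$ and $p\neq2$.
\begin{enumerate}[\rm (i)]
\item $\Delta_p(\mu,\mu')=0$ if and only if the two $mm$-spaces are isomorphic.
\item For each $D>0$, $\Delta_p$ is a metric on the isomorphism classes of $mm$-spaces of diameter at most $D$, and it induces the concentration topology.
\item Let $A,s>0$. Suppose that $X$ and $X'$ have diameter at most $1$ and that $N_X(r),N_{X'}(r)\leq Ar^{-s}$ for $0<r\leq1$. Then
\[
\tfrac12\Delta_p(\mu,\mu')\leq\dks{p}(\mu,\mu')\leq C\,\Delta_p(\mu,\mu')^{\alpha/(p(s+1)^2)},
\]
where $\alpha$ is as in Theorem \ref{T:main} and $C$ depends only on $p$, $A$ and $s$.
\end{enumerate}
\end{corollary}

\begin{proof}
Dividing both metrics by $D\geq1$ divides $\dob{1}$ by $D$ and does not increase $\Delta_p$. We may thus apply Theorem \ref{T:main} in (i) and (ii) after rescaling.

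(i) If $\Delta_p=0$, letting $r\to0$ gives $\dob{1}=0$, and then $\dks{1}=0$ by Lemma \ref{L:compare}(ii). The converse is clear.

(ii) The triangle inequality follows by composing correspondences. If $\Delta_p(\mu,\mu_n)\to0$, Theorem \ref{T:main} gives $\limsup\dob{1}(\mu,\mu_n)\leq4r$ for every $r>0$, because only the covering numbers of the limit space appear. If $\dob{p}(\mu,\mu_n)\to0$, then $\Delta_p(\mu,\mu_n)\to0$ by Theorem \ref{T:forward}. Now use Lemma \ref{L:compare}(iii).

(iii) The first inequality follows from Theorem \ref{T:forward} and Lemma \ref{L:compare}(i). Replacing $\delta$ with $\delta\wedge1$ shows that $\dks{p}^p\leq\dks{1}\leq1$, so for the second we may assume $0<\Delta_p<1$. Theorem \ref{T:main} with $r=\Delta_p^{\alpha/(s+1)}$ gives $\dob{1}\leq C\Delta_p^{\alpha/(s+1)}$. Lemma \ref{L:compare}(ii) with $r=\Delta_p^{\alpha/(s+1)^2}$ then gives $\dks{1}\leq C\Delta_p^{\alpha/(s+1)^2}$.
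\end{proof}

The spheres of Section \ref{S:forward}, suitably rescaled, show that a covering bound on only one of the spaces would not suffice in (iii).

\subsection{The Quadratic Case}

\begin{proposition} \label{P:two}
There are pairwise non-isomorphic $mm$-spaces $(X_c,d_c,\mu_c)$, $c\geq1$, each an interval with a smooth positive density, such that $\Delta_2(\mu_c,\mu_1)=0$ for all $c$.
\end{proposition}

\begin{proof}
Let $w(s)=cs+(1-s)/c$. Equip $X_c=[0,1]$ with the length element $w(s)\,ds$ and the measure whose distribution function is $G(s)=cs/w(s)$. The diameter of $X_c$ is $(c+1/c)/2$, so no two of these spaces are isomorphic.

The centered observables on $X_c$ are the centered primitives $f_u$ of the functions $uw$, where $u\in L_\infty[0,1]$ and $\|u\|_\infty\leq1$. For $s\leq t$, the covariance of $\one_{(s,1]}$ and $\one_{(t,1]}$ is $G(s)(1-G(t))$, and
\[
w(s)G(s)\cdot w(t)(1-G(t))=s(1-t).
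\]
Therefore,
\[
\Sigma_{\mu_c}(f_u,f_v)=\int_0^1\!\!\int_0^1u(s)v(t)\,(s\wedge t-st)\,ds\,dt ,
\]
which does not depend on $c$. Matching observables with the same $u$ preserves all inner products, and hence all $L_2$ distances.
\end{proof}

%---------------------------

\section{Summary and Discussion} \label{S:summary}

\paragraph{Summary.} For $1<p<\infty$ and $p\neq2$, the one-sided estimate \eqref{E:kmo} extends to a two-sided comparison between the covariance distance and the observable distance. For these exponents, the observable covariance loses no information about a compact $mm$-space. Among spaces of bounded diameter, the concentration topology is the coarsest topology in which it is continuous. For $p=2$, the forward estimate of Theorem \ref{T:forward} is attained, and no reverse inequality holds.

\paragraph{Perspectives.} Our proof of Lemma \ref{L:order} is by contradiction and gives no numerical value for $\alpha$. Theorem \ref{T:main} does not cover $p=1$, where \eqref{E:uc} fails. The covering number enters only in the passage from Proposition \ref{P:lattice} to a coupling, and we do not know whether it can be removed. It would also be useful to classify the spaces that $\Delta_2$ fails to distinguish.

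%---------------------------

%---------------------------

\appendix
\section{Appendix} \label{A:order}

We prove Lemma \ref{L:order}. From a sequence of counterexamples we build an exact linear isometry over an ordered field, and then determine its action on indicator functions.

\subsection{An Asymptotic Setting}

Fix constants for which Proposition \ref{P:linear} holds. For data $(X,X',\epsilon,U)$ as in that proposition, let
\[
\gamma=\min_{\sigma=\pm1}\ \sup_{f\in\cobs{\mu},\,|c|\leq1}\big(M(f-c)_+-M'(\sigma Uf-c)_+\big)\leq2 .
\]
Suppose that Lemma \ref{L:order} is false. Then for each $n\geq1$ there are data with $\gamma_n>n\epsilon_n^{1/n}$. Setting $\rho_n=\epsilon_n^{1/n}$, we have
\begin{equation} \label{E:contra}
\epsilon_n=\rho_n^n,\qquad \rho_n\to0,\qquad \gamma_n>\rho_n .
\end{equation}
Fix a non-principal ultrafilter on the positive integers, and say that a property holds for {\em almost all} $n$ if it holds on a member of the ultrafilter. A real sequence $(a_n)$ is
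\begin{itemize}
\item {\em negligible} if, for every $m\geq1$, $|a_n|\leq\rho_n^m$ for almost all $n$;
\item {\em moderate} if, for some $m\geq1$, $|a_n|\leq\rho_n^{-m}$ for almost all $n$;
\item {\em tame} if, for every $m\geq1$, $|a_n|\leq\epsilon_n^{-1/m}$ for almost all $n$.
\end{itemize}
A sequence that is not negligible has a moderate inverse, defined for almost all $n$. Hence the moderate sequences modulo the negligible ones form an ordered field $\F$, Robinson's asymptotic field \cite{lr}. The tame sequences form a ring containing the moderate ones, and a tame multiple of $\epsilon_n^\alpha$ is negligible for any fixed $\alpha>0$. The sequence $\tau_n=\rho_n^{\sqrt n}$ is negligible and has a tame inverse.

To handle indicator functions, we use a seminorm of the type introduced by Keller \cite{keller}. For a bounded Borel function on an $mm$-space, let
\[
[f]=\sup_{\delta>0}\frac1\delta\int_X\operatorname{osc}\big(f,B(x,\delta)\big)\,d\mu(x),
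\]
where $B(x,\delta)$ is the open ball and the oscillation is the supremum minus the infimum. Clearly, $[fg]\leq\|f\|_\infty[g]+\|g\|_\infty[f]$, and $[f]\leq2L$ if $f$ is $L$-Lipschitz.

\begin{lemma} \label{L:var}
Let $L>0$.
\begin{enumerate}[\rm (i)]
\item For each bounded Borel $f$, there is an $L$-Lipschitz $g$ with $\|g\|_\infty\leq\|f\|_\infty$ and $\|f-g\|_1\leq2\|f\|_\infty[f]/L$.
\item If $f$ is $L$-Lipschitz, every interval of length $\ell>0$ contains a number $t$ with $[\one_{\{f>t\}}]\leq8L/\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Assume $f\neq0$, and take $g(x)=\inf_y\,(f(y)+Ld(x,y))$ and $\delta=2\|f\|_\infty/L$. Points outside $B(x,\delta)$ do not affect the infimum, so $0\leq f(x)-g(x)\leq\operatorname{osc}(f,B(x,\delta))$.

(ii) Let $H(t)=\sup_{s>0}\mu(|f-t|\leq s)/(2s)$. By the Hardy-Littlewood maximal inequality for $f_\sharp\mu$, the set $\{H>4/\ell\}$ has length at most $3\ell/4$. Choose $t$ in the given interval and outside this set. If $\one_{\{f>t\}}$ is not constant on $B(x,\delta)$, then $|f(x)-t|\leq L\delta$. Thus, $[\one_{\{f>t\}}]\leq2LH(t)\leq8L/\ell$.
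\end{proof}

From now on, numbers, functions and sets are sequences indexed by $n$. We omit the index and perform all operations termwise. A function $f$ is {\em tame} if $\|f\|_\infty+[f]$ is tame, and a set is tame if its indicator is. Tame functions form an algebra, and tame sets form a Boolean algebra. By Lemma \ref{L:var}(ii), if $f$ has a tame Lipschitz constant, every interval of length $\tau$ contains a $t$ for which $\{f>t\}$ is tame.

Let $q=\max\{p,2\}$. Define $\V$ as the space of centered tame functions on $X$ with moderate $L_q$ norm, modulo those with negligible $L_q$ norm. This is a vector space over $\F$, on which $\|f\|_p$ and $\langle f,g\rangle$ are well defined with values in $\F$. Let $\K\subseteq\V$ consist of the classes of centered observables. Define $\K'\subseteq\V'$ in the same way on $X'$. Call $f,g\in\V$ {\em disjoint} if $\||f|\wedge|g|\|_p$ is negligible.

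\begin{lemma} \label{L:T}
There is an $\F$-linear bijection $T\colon\V\to\V'$ that agrees with $U$ on $\K$, maps $\K$ onto $\K'$, and preserves $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$. Both $T$ and $T^{-1}$ preserve disjointness.
\end{lemma}

\begin{proof}
Apply Lemma \ref{L:var}(i) with $L=(1+\|f\|_\infty)^q(1+[f])/\tau$. The approximation error is at most $2\tau^{1/q}$ in $L_q$. After centering, we see that each element of $\V$ has a representative $Lg$, with $L\geq1$ tame and $g\in\cobs{\mu}$. The same holds in $\V'$.

Set $T(Lg)=L\,Ug$. The errors in Proposition \ref{P:linear} are negligible even after multiplication by a tame number. In particular, the class of $L\,Ug$ is unchanged if $Lg$ is rewritten with a larger tame $L$, so finitely many elements can be represented with a common $L$. For such representatives, $\|L\,Ug_1-L\,Ug_2\|_q$ and $\|Lg_1-Lg_2\|_q$ differ negligibly, because $q\in\{p,2\}$. Hence $T$ is well defined and injective. The remaining claims in the first sentence of the lemma follow from Proposition \ref{P:linear} in the same way; for linearity, absorb the factor $1+|a|+|b|$ into $L$.

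For disjointness, we use the scalar inequality underlying \cite{lamperti}: the expression
\[
J(a,b)=|a+b|^p+|a-b|^p-2|a|^p-2|b|^p
\]
is non-zero and has the sign of $p-2$ whenever $ab\neq0$. Since $J(1,t)=p(p-1)t^2-2t^p+O(t^4)$ as $t\downarrow0$, homogeneity and compactness give constants $c_p,C_p>0$ with
\[
c_p\,(|a|\wedge|b|)^p\leq|J(a,b)|\leq C_p\,(|a|+|b|)^{p-1}(|a|\wedge|b|).
\]
By H\"older's inequality, $f$ and $g$ are disjoint exactly when $\int J(f,g)\,d\mu=0$ in $\F$. This integral is preserved by $T$.
\end{proof}

For a set $S$, let $e_S=\one_S-\mu(S)$. A {\em $k$-partition} is a partition into $k$ tame sets whose masses are positive in $\F$. We write $f\equiv g$ if $\|f-g\|_2$ is negligible.

\subsection{Partitions into Four Cells}

\begin{lemma} \label{L:four}
If $S_1,\dots,S_4$ is a $4$-partition of $X$, there are a $4$-partition $S_1',\dots,S_4'$ of $X'$ and a sign $\sigma$ such that $\mu'(S_i')=\mu(S_i)$ in $\F$ and $\sigma Te_{S_i}\equiv e_{S_i'}$ for all $i$. The analogous statement holds for $T^{-1}$.
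\end{lemma}

\begin{proof}
The argument is symmetric in the two spaces. Put $m_i=\mu(S_i)$ and $u_i=e_{S_i}/m_i$, and let $w_i$ be a representative of $Tu_i$ with a tame Lipschitz constant. If $i,j,k,l$ are distinct, then $u_i-u_j$ and $u_k-u_l$ are disjoint, and so are $w_i-w_j$ and $w_k-w_l$. Define
\[
\omega_i=\max_{j,k\neq i}|w_j-w_k| \qquad\text{and}\qquad \omega=\min_i\omega_i .
\]
At a point where the four values $w_i$ are $a\leq b\leq c\leq d$, we have $\omega\leq(c-a)\wedge(d-b)$. Hence $\|\omega\|_p$ is negligible. Choose $t_i\in(0,\tau)$ so that the sets $\{\omega_i-\omega\leq t_i\}$ are tame. They cover $X'$. Removing overlaps gives a partition into tame sets $S_i'$ such that
\begin{equation} \label{E:omega}
\|\omega_i\one_{S_i'}\|_p \ \text{ is negligible for each } i.
\end{equation}

We first show that each $w_j$ is almost constant on each cell. Suppose that $g'\in\V'$ vanishes outside $S_i'$, and let $g=T^{-1}g'$. By \eqref{E:omega}, $g'$ is disjoint from $w_j-w_k$ for distinct $j,k\neq i$. Thus, $g$ is disjoint from $u_j-u_k$, whose absolute value is at least $1$ on $S_j$. It follows that the bounded function $(|g|\wedge1)\one_{S_j}$ has negligible $L_2$ norm for $j\neq i$. Since $|g|\leq(|g|\wedge1)(1+|g|)$, the Cauchy-Schwarz inequality shows that $\int_{S_j}g\,d\mu$ is negligible for $j\neq i$. As $g$ is centered, this also holds for $j=i$. Therefore,
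\[
\langle g',w_j\rangle=\langle g,u_j\rangle=0 \qquad\text{for all } j .
\]
Let $c_{ij}$ be the average of $w_j$ on $S_i'$, taken to be $0$ on a null set. The function $g'=(w_j-c_{ij})\one_{S_i'}$ is tame and centered, and $\|g'\|_q\leq2\|w_j\|_q$. For this choice, $\|g'\|_2^2=\langle g',w_j\rangle=0$ in $\F$. Hence
\begin{equation} \label{E:step}
w_j\equiv\sum_ic_{ij}\one_{S_i'} .
\end{equation}

Next, we show that the masses $m_i'=\mu'(S_i')$ are positive in $\F$. Suppose, say, that $m_1'$ is negligible, and let $w=w_1-w_2$. The integral of $|w|$ is negligible over $S_1'$ by the Cauchy-Schwarz inequality, and over $S_3'\cup S_4'$ by \eqref{E:omega}. Since $w$ is centered, \eqref{E:step} shows that it is also negligible over $S_2'$. Interpolation between $L_1$ and $L_q$ makes $\|w\|_s$ negligible for $s=\min\{p,2\}<q$. However, $\|w\|_s=\|u_1-u_2\|_s\geq2$ in $\F$, a contradiction.

The numbers $c_{ij}$ are therefore moderate. By \eqref{E:omega}, the class of $c_{ij}$ in $\F$ is the same for all $j\neq i$. With $\lambda_i=m_i'(c_{ii}-c_{ij})$ for $j\neq i$, equation \eqref{E:step} gives
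\[
w_i-w_j\equiv\frac{\lambda_i}{m_i'}\one_{S_i'}-\frac{\lambda_j}{m_j'}\one_{S_j'} .
\]
Taking means shows that all $\lambda_i$ equal a single $\lambda\in\F$. For distinct $i,j,k$,
\[
\frac1{m_i}=\langle u_i-u_j,u_i-u_k\rangle=\langle w_i-w_j,w_i-w_k\rangle=\frac{\lambda^2}{m_i'} .
\]
Both families of masses sum to $1$, so $\lambda=\pm1$ and $m_i'=m_i$. Finally, $e_{S_i}=m_i\sum_jm_j(u_i-u_j)$ yields $Te_{S_i}\equiv\lambda e_{S_i'}$.
\end{proof}

\subsection{Spaces with at Most Three Cells}

\begin{lemma} \label{L:ratio}
Let $S$ and $S'$ be tame sets whose masses $m,m'$ lie strictly between $0$ and $1$ in $\F$. If $Te_S=\lambda e_{S'}$ with $\lambda\in\F$, then $m'\in\{m,1-m\}$ and $\lambda=\pm1$.
\end{lemma}

\begin{proof}
Write $m=(1+e^{-2\theta})^{-1}$ termwise, and define $\theta'$ likewise from $m'$. A direct calculation gives
\[
\log\frac{\|e_S\|_p^p}{\|e_S\|_2^p}=\phi(\theta), \qquad\text{where}\quad \phi(\theta)=\log\frac{\cosh((p-1)\theta)}{\cosh\theta}.
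\]
The ratio of norms is a positive element of $\F$ preserved by $T$, so $\phi(\theta)-\phi(\theta')$ is negligible. The function $\phi$ is even. For $\theta>0$, its derivative $(p-1)\tanh((p-1)\theta)-\tanh\theta$ has the sign of $p-2$ and absolute value at least $|p-2|\tanh\theta$. Thus,
\[
|\phi(\theta)-\phi(\theta')|\geq|p-2|\log\cosh(|\theta|-|\theta'|),
\]
and $|\theta|-|\theta'|$ is negligible. This gives $m'\in\{m,1-m\}$. Comparing $L_2$ norms gives $\lambda^2=1$.
\end{proof}

\begin{lemma} \label{L:three}
Suppose that $X$ has no $4$-partition. Then there are $k\leq3$, $k$-partitions $(S_i)$ of $X$ and $(S_i')$ of $X'$ with equal masses in $\F$, and a sign $\sigma$, such that each $f\in\K$ has the form $\sum_ia_i\one_{S_i}$ and satisfies $\sigma Tf=\sum_ia_i\one_{S_i'}$.
\end{lemma}

\begin{proof}
Take a $k$-partition of $X$ with $k\leq3$ maximal. For a centered observable $f$, let $f_i$ be its average on $S_i$, and put
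\[
b=\int_{S_i}(f-f_i)_+\,d\mu=\int_{S_i}(f_i-f)_+\,d\mu .
\]
Choose $t\in(f_i,f_i+\tau)$ with $\{f>t\}$ tame. As $|f-f_i|\leq1$, this set cuts $S_i$ into two parts of mass at least $b-\tau$. By maximality, $b$ is negligible. Since $f$ is bounded, $f=\sum_if_i\one_{S_i}$ in $\V$.

Merge any cells on which every $f\in\K$ takes equal values, and keep the notation $(S_i)_{i\leq k}$, with masses $m_i$. For $i\neq j$, the termwise maximum $d_{ij}$ of $f_i-f_j$ over $\cobs{\mu}$ is now positive in $\F$. We claim that
\begin{equation} \label{E:polygon}
\K=\Big\{\sum_ia_i\one_{S_i}\colon a\in\F^k,\ \sum_im_ia_i=0,\ |a_i-a_j|\leq d_{ij}\text{ for } i\neq j\Big\}.
\end{equation}
One inclusion has been shown. For the other, let $a$ satisfy the constraints. For $i\neq j$, multiply a maximizer for $d_{ij}$ by a number in $[-1,1]$ and add a constant, to get an observable $g_{ij}$ with values $a_i$ on $S_i$ and $a_j$ on $S_j$, up to negligible error. Put $g_{ii}=a_i$. After centering, the observable $\min_i\max_jg_{ij}$ represents $\sum_ia_i\one_{S_i}$.

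By Lemma \ref{L:four}, $X'$ has no $4$-partition either, so $\K'$ has a similar description with cells $S_i'$ of masses $m_i'$. The span of $\K$ has dimension $k-1$ and $T\K=\K'$, so the numbers of cells agree. It remains to arrange that $m_i'=m_i$ and $\sigma Te_{S_i}=e_{S_i'}$ for $i<k$. There is nothing to prove if $k=1$. If $k=2$, apply Lemma \ref{L:ratio} and relabel the cells if necessary.

Let $k=3$. Then \eqref{E:polygon} is a bounded convex polygon with non-empty interior in a plane over $\F$, so it has two non-parallel edges. Each edge lies in a line $a_i-a_j=\pm d_{ij}$, which is parallel to $e_{S_l}$ for the third index $l$. The same is true of $\K'$, and $T$ maps edges to edges. After relabeling, $Te_{S_i}=\lambda_ie_{S_i'}$ for $i=1,2$. By Lemma \ref{L:ratio}, $\lambda_i=\pm1$ and $m_i'\in\{m_i,1-m_i\}$. Preservation of $\langle e_{S_1},e_{S_2}\rangle$ gives
\[
m_1m_2=\lambda_1\lambda_2\,m_1'm_2',
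\]
so $\lambda_1=\lambda_2$. Since $m_1'+m_2'<1<(1-m_1)+(1-m_2)$, we have $m_i'=m_i$ for at least one $i\in\{1,2\}$. The displayed identity then gives it for both.
\end{proof}

\subsection{Proof of Lemma \ref{L:order}}

\begin{proof}
We show that there is a sign $\sigma$ such that
\begin{equation} \label{E:goal}
M(f-c)_+\leq M'(\sigma Tf-c)_+ \quad\text{in }\F, \qquad\text{for all } f\in\K \text{ and } |c|\leq1 .
\end{equation}
If $X$ has no $4$-partition, Lemma \ref{L:three} gives \eqref{E:goal} with equality.

Suppose that $X$ has a $4$-partition. Say that a tame set $S$ {\em admits} the sign $\sigma$ if $\sigma Te_S\equiv e_{S'}$ for some tame set $S'$ with $\mu'(S')=\mu(S)$ in $\F$. Any two tame sets admit a common sign. To see this, note that they cut $X$ into at most four pieces. Intersecting these with a $4$-partition gives at least four cells of positive mass. Merge such cells within a common piece until exactly four remain, and then absorb the cells of negligible mass. Up to negligible mass, both sets are unions of cells of the resulting $4$-partition, so Lemma \ref{L:four} applies. In particular, it cannot happen that one tame set fails to admit $1$ and another fails to admit $-1$. Hence some sign $\sigma$ is admitted by all tame sets.

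Given $f$ and $c$, choose $t\in(c,c+\tau)$ such that $S=\{f>t\}$ is tame, and let $S'$ be a corresponding set. In $\F$,
\begin{align*}
M(f-c)_+&=\int_S(f-c)\,d\mu=\langle f,e_S\rangle-c\,\mu(S)\\
&=\langle\sigma Tf,e_{S'}\rangle-c\,\mu'(S')=\int_{S'}(\sigma Tf-c)\,d\mu'\leq M'(\sigma Tf-c)_+ .
\end{align*}
This proves \eqref{E:goal}.

On the other hand, for this sign $\sigma$, \eqref{E:contra} provides sequences $f$ and $c$ with $M(f-c)_+-M'(\sigma Uf-c)_+>\rho$ termwise. Since $Tf$ is the class of $Uf$ and $\rho>0$ in $\F$, this contradicts \eqref{E:goal}.
\end{proof}

\end{document}
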